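# Common Key Agreement Over a State-Dependent Broadcast Channel With a Publicly Silent Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite state-dependent broadcast channel with $m\ge2$ legitimate receivers and an eavesdropper. The transmitter knows the state non-causally, and only the receivers may use the public channel. We ask how large a key all legitimate users can share under weak secrecy. Two setups are treated. In the first, feedback may be sent in any number of rounds between channel uses. We prove a single-letter outer bound for every eavesdropper. It is the capacity when the eavesdropper is *exposed*, meaning that her channel output is absent or consists of functions of the individual legitimate outputs. The formula is the Csiszár–Narayan omniscience program with the transmitter's share capped by the Gelfand–Pinsker rate to the *pooled* receivers. For two receivers, when the eavesdropper's output is a function of the second receiver's, we also find the capacity region of a common key and a private key for the first receiver. In the second setup, there is a single round after the last channel use. With an exposed eavesdropper, this attains the same capacity if the channel is deterministic or the pooled outputs determine the state, but not in general. With such an eavesdropper, $L$ rounds, the last held at the end, always attain the fraction $1-1/L$ of capacity, and no larger fraction can be guaranteed.

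## I. Introduction

Shannon's theory of secrecy systems assumes that the legitimate users already hold a key [1]. Maurer [2] and Ahlswede and Csiszár [3] showed how two users can create one by public discussion, starting from correlated sources or from a noisy channel. For many terminals in the source model, Csiszár and Narayan identified the key capacity as the total entropy minus the least communication rate for omniscience [4]. Gohari and Anantharam extended this to silent terminals [5]. The region of one common and one private key for three terminals was bounded by Ye and Narayan [6] and determined by Zhang *et al.* [7]. For a broadcast channel without state, Csiszár and Narayan found the key capacity [8]. They also proved that the transmitter may stay off the public channel and that one final message from each receiver is enough. For multiple access channels, Tyagi and Watanabe showed that adapting the inputs to public feedback can help [9]. Channels whose state is known to the transmitter were studied for a single receiver in [10]–[12].

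Bahrami, Bereyhi, Salehkalaibar and Aref [13] considered a trusted center that knows the channel state and broadcasts to two cluster nodes and an eavesdropper. Without feedback, their center shares a common key and two private keys with the nodes. In their model with one round of public feedback, only the private keys remain. We ask what becomes of the common key, and whether one round is enough for it. The argument of [8] does not answer this. Without state, the transmitter can replace a public announcement by a prior restriction on its input sequences, but it cannot restrict the state. We treat two models:

- *With Multi-Round Public Feedback*: the receivers may speak between channel uses, and the transmitter may adapt its inputs.
- *With One Round Public Feedback*: the receivers speak once, simultaneously, after the last channel use, as in [13].

In the first model, we determine the common key capacity for every finite channel and any number of receivers, provided the eavesdropper is exposed. The transmitter's silence adds exactly one constraint to the program of [4], and that constraint is the Gelfand–Pinsker rate [14] to a fictitious receiver holding all the outputs. For two receivers and an eavesdropper who sees a function of the second output, we also determine the region of the common key and the first private key. In the second model, the same limits hold for two classes of channels, which include deterministic and stateless ones. An exactly solved example shows that, in contrast with [8], one round can attain an arbitrarily small fraction of capacity and no finite number of rounds need attain all of it. For an eavesdropper who is not exposed we prove only the outer bound, and we do not treat two private keys at once.

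Section II defines the models, Section III states and discusses the results, and Section IV contains the proofs.

## II. Problem Definition

All alphabets are finite and logarithms are binary. Let $\mathcal M=[1:m]$ with $m\ge2$, and $[x]^+=\max\{x,0\}$. For $B\subseteq\mathcal M$, write $B^c=\mathcal M\setminus B$ and $Y_B=(Y_j)_{j\in B}$. For numbers $r_j$, write $r(B)=\sum_{j\in B}r_j$. The subscript $i$ denotes time. We abbreviate
$$Y=Y_{\mathcal M},\qquad T=(X,S).$$

The states $S_i$ are i.i.d. with law $p_S$. The channel $p(y,z|x,s)$ is memoryless. Receiver $j$ observes $Y_j$ and the eavesdropper observes $Z$. An *input law* is a distribution $p$ of $T$ with state marginal $p_S$.

**Definition 1.** The eavesdropper is *exposed* if $Z=(g_1(Y_1),\dots,g_m(Y_m))$ for some functions $g_j$.

This covers an eavesdropper who hears only the public channel, and one who also taps a part of each receiver's output.

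### A. The Model With Multi-Round Public Feedback

The transmitter and the receivers hold finite private random variables $\Omega_0,\Omega_1,\dots,\Omega_m$, independent of each other and of $S^n$. A protocol with $L$ rounds fixes times $0\le t_1\le\dots\le t_L=n$. Immediately after channel use $t_l$, each receiver $j$ publishes a function of $\Omega_j$, $Y_j^{t_l}$ and the earlier rounds. Everyone hears these messages, and $F$ denotes all of them. The transmitter publishes nothing. Put
$$V_0=(\Omega_0,S^n),\qquad V_j=(\Omega_j,Y_j^n),\quad j\in\mathcal M.$$
The input $X_i$ is a function of $V_0$ and the rounds held before use $i$. At the end, the transmitter computes $K_0\in[1:2^{nR_0}]$ from $(V_0,F)$, and receiver $j$ computes an estimate $\hat K_{0j}$ from $(V_j,F)$.

**Definition 2.** The rate $R_0$ is achievable if, for each $\epsilon>0$ and all large $n$, some protocol satisfies
$$\Pr\{\hat K_{0j}\ne K_0\}<\epsilon\quad(j\in\mathcal M),\qquad \tfrac1nI(K_0;Z^n,F)<\epsilon,\qquad \tfrac1nH(K_0)>R_0-\epsilon. \tag{1}$$
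These are the reliability, secrecy and uniformity conditions. The *common key capacity* $C$ is the supremum of achievable rates when the number of rounds is unrestricted. With $L$ rounds it is denoted by $C_L$.

For $m=2$, the transmitter may also compute a private key $K_1\in[1:2^{nR_1}]$, which receiver 1 estimates by $\hat K_1$.

**Definition 3.** The pair $(R_0,R_1)$ is achievable if, in addition to (1),
$$\Pr\{\hat K_1\neq K_1\}<\epsilon,\quad \tfrac1nI(K_0,K_1;Z^n,F)<\epsilon,\quad \tfrac1nI(K_1;V_2,F)<\epsilon,\quad \tfrac1nH(K_1)>R_1-\epsilon. \tag{2}$$
The set of achievable pairs is $\mathcal K$ when the number of rounds is unrestricted, and $\mathcal K_L$ with $L$ rounds.

### B. The Model With One Round Public Feedback

This is the case $L=1$. The input sequence depends only on $V_0$, and each receiver publishes one function of $V_j$. These are the feedback protocols of [13]. Their limits are $C_1$ and $\mathcal K_1$.

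## III. Main Results

For an input law $p$, define the pooled Gelfand–Pinsker rate
$$\rho(p)=\max_{U:\ U\to T\to(Y,Z)}\big[I(U;Y,Z)-I(U;S)\big]. \tag{3}$$
By the support lemma [17, App. C], $|\mathcal U|\le|\mathcal X||\mathcal S|$ suffices. Compactness then shows that $\rho$ is upper semicontinuous.

Let $\mathcal R(p)$ be the set of $(r_0,r_1,\dots,r_m)$ such that
$$0\le r_0\le\rho(p), \tag{4}$$
$$r(B)\ge H(Y_B|Y_{B^c},T,Z),\qquad \emptyset\ne B\subseteq\mathcal M, \tag{5}$$
$$r_0+r(B)\ge H(Y_B|Y_{B^c},Z),\qquad \emptyset\ne B\subsetneq\mathcal M. \tag{6}$$
Define
$$C^*=\max_p\ \max_{r\in\mathcal R(p)}\big[H(Y|Z)-r_0-r(\mathcal M)\big]. \tag{7}$$

### A. The Model With Multi-Round Public Feedback

**Theorem 1 (Inner Bound).** If the eavesdropper is exposed, then $C_L\ge(1-1/L)\,C^*$ for every $L\ge1$.

*Proof:* See Section IV.A.

In the scheme, the feedback teaches the transmitter the pooled output of each block, and the transmitter sends a bin index of that output in the next block. A receiver needs the pooled output to read this index, and it needs an index to learn a pooled output. Backward decoding [15] breaks the circle, at the cost of publishing the outputs of one block.

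**Theorem 2 (Outer Bound).** For every eavesdropper, $C\le C^*$. Consequently, $C=C^*$ if the eavesdropper is exposed.

*Proof:* See Section IV.B.

*Remark 1:* Without the cap $r_0\le\rho(p)$, the inner maximum in (7) is the key capacity [4] of the source $(T,Y_1,\dots,Y_m)$ with $Z$ revealed. There the transmitter speaks publicly at rate $r_0+H(T|Y,Z)$. Without state the cap is inactive, since the right sides of (5) and (6) differ by at most $I(X;Y,Z)=\rho(p)$. This recovers the capacity of [8] for a key shared by all terminals. If $X$ and $Z$ are constant, then $\rho=0$ and we recover the formula of [5] for one silent terminal.

*Remark 2:* With $X$ constant, $S=(Y_1,Y_2)$ and an arbitrary $Z$, the model contains the two-terminal source problem of [2], [3], for which no single-letter formula is known. This is why Theorem 1 restricts the eavesdropper.

*Example:* A binary cell is stuck with probability $q$, at $0$ or $1$ equally often, and $S$ describes its condition. Its content $A$ is the stuck value if it is stuck, and $X$ otherwise. The outputs are uniform bits subject to $Y_1\oplus\dots\oplus Y_m=A$, and $Z$ is constant. Any $m-1$ outputs are independent of the input. Nevertheless,
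$$C=\min\Big\{\frac1m,\ \frac{1-q}{m-1}\Big\}.$$
To see this, note that $\rho=H(A|S)$, so $d=H(A)-r_0\ge I(A;S)\ge q$. Constraint (5) for $B=\mathcal M$ bounds the rate by $d$. The sum of (6) over $|B|=m-1$ bounds it by $(1-d)/(m-1)$. The stated value is attained with $X$ uniform, $r_0=\min\{1-q,\,1-1/m\}$ and $r_j=1-r_0/(m-1)$.

**Theorem 3 (Capacity Region).** Let $m=2$ and let $Z$ be a function of $Y_2$. Then $\mathcal K$ is the set of nonnegative pairs that satisfy, for some input law $p$,
$$
\begin{aligned}
R_0&\le I(Y_1;Y_2|Z)+\rho(p), &&\text{(8a)}\\
R_0&\le I(T,Y_1;Y_2|Z), &&\text{(8b)}\\
R_1&\le I(T;Y_1|Y_2), &&\text{(8c)}\\
R_0+R_1&\le I(T,Y_2;Y_1|Z), &&\text{(8d)}\\
R_0+R_1&\le I(T;Y|Z), &&\text{(8e)}\\
2R_0+R_1&\le I(T;Y|Z)+I(Y_1;Y_2|Z). &&\text{(8f)}
\end{aligned}
$$
Moreover, $(1-1/L)\,\mathcal K\subseteq\mathcal K_L$.

*Proof:* See Section IV.C.

*Remark 3:* For constant $Z$, (8b)–(8f) form the region of [6], [7] for the source $(T,Y_1,Y_2)$ when all three terminals speak. The transmitter's silence adds only (8a).

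### B. The Model With One Round Public Feedback

**Theorem 4 (Capacity With One Round).** Suppose that the eavesdropper is exposed and that one of the following holds.

1. The channel law depends on $(X,S)$ only through a function $A=a(X,S)$, and $A$ is also a function of $Y$. This includes all deterministic channels.
2. The state $S$ is a function of $Y$. This includes all channels without state.

Then $\rho(p)=I(X;Y|S)$ and $C_1=C^*$. If the hypotheses of Theorem 3 also hold, then $\mathcal K_1=\mathcal K$.

*Proof:* See Section IV.D.

Outside these classes, the number of rounds can matter as much as Theorem 1 allows.

**Theorem 5 (Sharpness).** Let $S$ be uniform on $\{0,1\}^k$, let $X$ be binary, and let $Y_1=X$. Let $Y_2$ equal $S$ with probability $1/k$ and be erased otherwise, independently of everything else. Let $Z$ be constant. Then $C=1$ and
$$C_L=1-\frac{1-1/k}{L}\qquad\text{for every }L\ge1.$$

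*Proof:* See Section IV.E.

*Remark 4:* Here $C_1/C=1/k$, and for $k\ge2$ no fixed number of rounds attains capacity. Letting $k\to\infty$ shows that the factor $1-1/L$ in Theorem 1 cannot be improved for any $L$.

## IV. Proofs

Both the inner and the outer bound use a lower bound on the output entropy. Its proof is the telescoping argument of the Gelfand–Pinsker converse [14]. Without feedback, it is essentially the converse for compression with actions [16].

**Lemma 1.** For any protocol, let $\bar p$ be the average of the laws of $T_1,\dots,T_n$. With $H(Y,Z)$ evaluated under $\bar p$,
$$H(Y^n,Z^n|\Omega_{\mathcal M})\ge n\,[H(Y,Z)-\rho(\bar p)].$$

*Proof:* Put $O_i=(Y_{\mathcal M,i},Z_i)$ and $U_i=(\Omega_{\mathcal M},O^{i-1},S_{i+1}^n)$. Then
$$
\begin{aligned}
H(O^n|\Omega_{\mathcal M})-nH(S)&=\sum_i\big[H(O^i,S_{i+1}^n|\Omega_{\mathcal M})-H(O^{i-1},S_i^n|\Omega_{\mathcal M})\big]\\
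&=\sum_i\big[H(O_i|U_i)-H(S_i|U_i)\big].
\end{aligned}
$$
The channel is memoryless, so $U_i\to T_i\to O_i$ is a Markov chain even with feedback. Let $Q$ be an independent uniform time index, and set $U=(Q,U_Q)$, $T=T_Q$ and $O=O_Q$. The identity becomes
$$H(O^n|\Omega_{\mathcal M})=n\,[H(O)-I(U;O)+I(U;S)],$$
and (3) gives the claim. ∎

### A. Proof of Theorem 1

Fix $p$ and $r\in\mathcal R(p)$ attaining (7). Write $\rho=\rho(p)$ and $R=H(Y|Z)-r_0-r(\mathcal M)$. We may assume $R>0$ and $L\ge2$.

We use $L$ blocks of length $N$, and boldface letters such as $\mathbf Y(b)$ denote the sequences of block $b$. We take $n=LN$. For other $n$, fewer than $L$ initial uses carry a fixed input and are ignored.

We need the Gelfand–Pinsker coding theorem in the following form. Recall that $Z$ is now a function of $Y$.

**Lemma 2** ([14], [17, Sec. 7.6])**.** There are $\delta_N\to0$, integers $k_N=N\rho+o(N)$, deterministic encoders $\{0,1\}^{k_N}\times\mathcal S^N\to\mathcal X^N$, and decoders acting on $\mathbf Y$, with the following property. For every message, with probability at least $1-\delta_N$, the message is decoded correctly and the joint type of $(\mathbf T,\mathbf Y)$ is within $\delta_N$ in total variation of the law of $(T,Y)$.

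The usual typicality proof gives this on average over the messages. One then discards the worse half of the messages and fixes the encoder's randomness for each remaining one. If $\rho=0$, a single message is used.

Call a tuple of sequences *typical* if its joint type is within $\delta_N$ of the corresponding law. By the method of types, at most $2^{NH(W|W')+o(N)}$ sequences $\mathbf w$ are typical with a given $\mathbf w'$.

For each fixed message, the average input law of the code is within $2\delta_N$ of $p$. Lemma 1 and the upper semicontinuity of $\rho$ therefore give, uniformly in the message $w$,
$$H(\mathbf Y\mid\text{message}=w)\ge N[H(Y)-\rho]-o(N). \tag{9}$$

*Codebook Generation:* Let $\gamma_N\to0$ be specified below. For each $b<L$, draw independent uniformly random binning maps:

- $\psi_{j,b}$, from sequences $\mathbf y_j$ to $\lceil N(r_j+\gamma_N)\rceil$ bits, for each $j\in\mathcal M$;
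- $\phi_b$, from pooled sequences $\mathbf y$ to $\min\{k_N,\lfloor Nr_0\rfloor\}$ bits;
- $\kappa_b$, from pooled sequences $\mathbf y$ to $\lfloor NR\rfloor$ bits.

By (4), $\phi_b$ has $Nr_0+o(N)$ bits.

*Encoding:* Every block uses the code of Lemma 2. The message of block 1 is uniform. For $b<L$, the message of block $b+1$ is $(\Phi_b,D_{b+1})$. Here $\Phi_b=\phi_b(\hat{\mathbf Y}(b))$, where $\hat{\mathbf Y}(b)$ is the transmitter's estimate of $\mathbf Y(b)$, and $D_{b+1}$ consists of fresh uniform bits filling the remaining positions. The message of each block is thus independent of that block's state.

*Use of the Public Channel:* After block $b<L$, receiver $j$ publishes $g_j(\mathbf Y_j(b))$, computed symbol by symbol, and $\psi_{j,b}(\mathbf Y_j(b))$. After block $L$, it publishes all of $\mathbf Y_j(L)$. Hence $F$ is a function of $Y^n$, and $Z^n$ is a function of $F$.

*Decoding:* After block $b<L$, the transmitter takes as $\hat{\mathbf Y}(b)$ the unique $\mathbf y$ that is typical with $\mathbf T(b)$ and consistent with round $b$.

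The receivers decode at the end, starting from the published $\mathbf Y(L)$. Given $\mathbf Y(b+1)$, receiver $j$ applies the decoder of Lemma 2 and obtains $\Phi_b$. It then finds the unique typical $\mathbf y$ that has $\mathbf y_j=\mathbf Y_j(b)$, is consistent with round $b$, and satisfies $\phi_b(\mathbf y)=\Phi_b$. A decoder that finds no unique candidate outputs a fixed sequence.

*Secret Key Generation:* Each user applies $\kappa_1,\dots,\kappa_{L-1}$ to its estimates and concatenates the results.

*Analysis of the Probability of Error:* The event in Lemma 2 holds in all blocks with probability at least $1-L\delta_N$. It remains to exclude wrong candidates.

The maps of block $b$ are independent of $(\mathbf T(b),\mathbf Y(b))$. Consider a candidate that differs from $\mathbf Y(b)$ exactly at the receivers in $B\neq\emptyset$. It has the correct $\psi$-indices with probability at most $2^{-N(r(B)+\gamma_N)}$. Independently, it has the correct $\phi$-index with probability $2^{-Nr_0+o(N)}$.

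- At the transmitter, at most $2^{NH(Y_B|Y_{B^c},T,Z)+o(N)}$ such candidates are typical with $\mathbf T(b)$ and consistent with $\mathbf Z(b)$. Constraint (5) applies.
- At receiver $j$, we have $j\notin B$, so $B\ne\mathcal M$. There are at most $2^{NH(Y_B|Y_{B^c},Z)+o(N)}$ candidates. Constraint (6) applies.

We also introduce a *virtual decoder* that knows only $(K_0,F)$. It decodes backward like a receiver, but checks the $\kappa_b$-index in place of an output of its own. For $B\ne\mathcal M$, constraint (6) applies again. For $B=\mathcal M$, there are at most $2^{NH(Y|Z)+o(N)}$ candidates, and $r_0+r(\mathcal M)+R=H(Y|Z)$.

Choose $\gamma_N\to0$ so that $N\gamma_N$ exceeds the sum of these $o(N)$ terms by $\sqrt N$. By the union bound, all decoders succeed with probability tending to one. Fix maps for which this holds.

*Analysis of Secrecy:* Block $b+1$ depends on the earlier blocks only through $\Phi_b$. By Fano's inequality and (9),
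$$
\begin{aligned}
H(\mathbf Y(b+1)\mid\mathbf Y(1),\dots,\mathbf Y(b))&\ge H(\mathbf Y(b+1)|\Phi_b)\\
&=I(D_{b+1};\mathbf Y(b+1)|\Phi_b)+H(\mathbf Y(b+1)|\Phi_b,D_{b+1})\\
&\ge N(\rho-r_0)+N[H(Y)-\rho]-o(N).
\end{aligned}
$$
In the same way, $H(\mathbf Y(1))\ge NH(Y)-o(N)$. Therefore
$$H(Y^n)\ge LN\,H(Y)-(L-1)Nr_0-o(N).$$
Adding up the published data gives
$$H(F)\le(L-1)N\,[H(Z)+r(\mathcal M)]+NH(Y)+o(N).$$
The virtual decoder and Fano's inequality give $H(Y^n|K_0,F)=o(N)$. Hence
$$H(K_0|F)\ge I(K_0;Y^n|F)=H(Y^n)-H(F)-o(N)\ge(L-1)NR-o(N). \tag{10}$$
The key has at most $(L-1)NR$ bits, and $F$ determines $Z^n$. So (10) gives both secrecy and uniformity at rate $(1-1/L)R$. ∎

### B. Proof of Theorem 2

We extract a point of $\mathcal R(p)$ from any good sequence of protocols. The receivers' rates are assigned as in the converse of [4]. The rate $r_0$ will measure how far the output entropy falls below its single-letter bound.

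Take protocols satisfying (1) with $\epsilon\to0$ as $n\to\infty$. Single-letter quantities refer to the average input law $\bar p$.

Let $G$ list the symbols $Z_i$ and the public messages in chronological order, with the messages of one round ordered by sender. The *past* of an item is the part of $G$ before it. Define
$$h=\sum_iH(Z_i|\text{past}),\qquad f_j=\sum_{\text{messages }\psi\text{ of receiver }j}H(\psi|\text{past}),\qquad \omega_j=H(\Omega_j).$$
Then $H(G)=h+f(\mathcal M)$ and $h\le nH(Z)$.

For $B\subseteq\mathcal M$, expand the entropy of $(V_{B^c},G)$ chronologically, beginning with $\Omega_{B^c}$ and placing $Y_{B^c,i}$ just after $Z_i$. Messages from receivers in $B^c$ contribute nothing. Dropping conditions and using the concavity of conditional entropy, we obtain
$$H(V_{B^c},G)\le\omega(B^c)+h+nH(Y_{B^c}|Z)+f(B). \tag{11}$$
Since $T_i$ is determined by $V_0$ and the past of $Z_i$, the same expansion gives
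$$H(V_{B^c},G|V_0)\le\omega(B^c)+nH(Y_{B^c},Z|T)+f(B). \tag{12}$$
For $B=\emptyset$, (12) is an equality because the channel is memoryless.

Define $r_0$ by
$$H(V_{\mathcal M},G)=\omega(\mathcal M)+h+nH(Y|Z)-nr_0. \tag{13}$$
By (11) with $B=\emptyset$, we have $r_0\ge0$. The left side of (13) equals $\omega(\mathcal M)+H(Y^n,Z^n|\Omega_{\mathcal M})$. Lemma 1 and $h\le nH(Z)$ thus give $r_0\le\rho(\bar p)$. This is (4).

Subtract (11) from (13), and subtract (12) from its case $B=\emptyset$:
$$H(V_B|V_{B^c},G)\ge\omega(B)+nH(Y_B|Y_{B^c},Z)-nr_0-f(B), \tag{14}$$
$$H(V_B|V_{B^c},V_0,G)\ge\omega(B)+nH(Y_B|Y_{B^c},T,Z)-f(B). \tag{15}$$

Now put
$$e_j=H(V_j|V_{j+1},\dots,V_m,K_0,G),\qquad nr_j=e_j+f_j-\omega_j.$$
The chain rule gives $H(V_B|V_{B^c},K_0,G)\le e(B)$. By Fano's inequality, $H(K_0|V_j,G)=o(n)$ for every $j\in[0:m]$. So the left side of (15) is at most $e(B)+o(n)$. The same holds for the left side of (14) when $B\ne\mathcal M$. Thus (5) and (6) hold up to $o(1)$.

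Finally, (1) and (13) give
$$
\begin{aligned}
nR_0&\le H(K_0|G)+o(n)\\
&=H(K_0,V_{\mathcal M}|G)-e(\mathcal M)+o(n)\\
&=H(V_{\mathcal M},G)-H(G)-e(\mathcal M)+o(n)\\
&=n\,[H(Y|Z)-r_0-r(\mathcal M)]+o(n).
\end{aligned}
$$
Each rate is at least $-o(1)$ and their sum is bounded, so $(\bar p,r)$ converges along a subsequence. Since $\rho$ is upper semicontinuous, the limit $(p,r)$ has $r\in\mathcal R(p)$ and
$$R_0\le H(Y|Z)-r_0-r(\mathcal M). \tag{16}$$
Hence $C\le C^*$. For an exposed eavesdropper, Theorem 1 with $L\to\infty$ gives equality. ∎

### C. Proof of Theorem 3

*Achievability:* Let $(R_0,R_1)$ satisfy (8) for $p$. Set
$$r_0=[R_0-I(Y_1;Y_2|Z)]^+,\qquad r_1=H(Y_1|Y_2)-r_0-R_1,\qquad r_2=H(Y_2|Z)-R_0.$$
Then (8a) gives (4), and the definition of $r_0$ gives (6) for $B=\{2\}$. The three constraints in (5) also hold:

- For $B=\{2\}$, the constraint is (8b).
- For $B=\{1\}$, it reads $r_0+R_1\le I(T;Y_1|Y_2)$, which follows from (8c) and (8d).
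- For $B=\{1,2\}$, it reads $r_0+R_0+R_1\le I(T;Y|Z)$, which follows from (8e) and (8f).

Use the scheme of Section IV.A, with $\kappa_b$ replaced by two independent random maps. The map $\kappa_{0,b}(\mathbf y_2)$ has $\lfloor NR_0\rfloor$ bits and contributes to $K_0$. The map $\kappa_{1,b}(\mathbf y_1)$ has $\lfloor NR_1\rfloor$ bits and contributes to $K_1$. The transmitter and receiver 1 decode as before. Receiver 2 computes $K_0$ directly from its outputs.

The virtual decoder now knows $(K_0,K_1,F)$ and takes two steps in each block. First it recovers $\mathbf Y_2(b)$ from $\mathbf Z(b)$ and the $\psi_{2,b}$- and $\kappa_{0,b}$-indices. This succeeds because $r_2+R_0=H(Y_2|Z)$. Then it recovers $\mathbf Y_1(b)$ from the $\psi_{1,b}$-, $\phi_b$- and $\kappa_{1,b}$-indices. This succeeds because $r_1+r_0+R_1=H(Y_1|Y_2)$.

Since $H(Y|Z)-r_0-r_1-r_2=R_0+R_1$, the derivation of (10) gives
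$$H(K_0,K_1|F)\ge(L-1)N(R_0+R_1)-o(N).$$
This proves uniformity and secrecy from the eavesdropper. It also gives $I(K_1;K_0,F)=o(N)$. The first step of the virtual decoder shows that $H(Y_2^n|K_0,F)=o(N)$. Receiver 2 uses no private randomness, so
$$I(K_1;V_2,F)\le I(K_1;K_0,F)+H(Y_2^n|K_0,F)=o(N).$$
Thus $(1-1/L)(R_0,R_1)\in\mathcal K_L$. Letting $L\to\infty$ gives $(R_0,R_1)\in\mathcal K$.

*Converse:* We keep the notation of Section IV.B. Since $Z$ is a function of $Y_2$, the pair $(V_2,F)$ determines $G$. By (2) and Fano's inequality,
$$e_1-H(V_1|V_2,K_0,K_1,G)=I(K_1;V_1|V_2,K_0,G)\ge nR_1-o(n).$$
The transmitter knows both keys. Hence, if $1\in B$, the left side of (15) is at most $e(B)-nR_1+o(n)$. The limit point therefore satisfies (4), (16) and
$$
\begin{aligned}
&\text{(i)}\ \ r_1\ge R_1+H(Y_1|Y_2,T,Z), &&\text{(iv)}\ \ r_0+r_1\ge H(Y_1|Y_2,Z),\\
&\text{(ii)}\ \ r_2\ge H(Y_2|Y_1,T,Z), &&\text{(v)}\ \ r_0+r_2\ge H(Y_2|Y_1,Z).\\
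&\text{(iii)}\ \ r_1+r_2\ge R_1+H(Y|T,Z),
\end{aligned}
$$
Five of the bounds follow by combining these with (16):

- (8a) uses (iv), (v) and $r_0\le\rho$.
- (8b) uses (ii) and (iv).
- (8d) uses (i) and (v).
- (8e) uses (iii) and $r_0\ge0$.
- (8f) uses (16) twice, together with (iii), (iv) and (v).

For (8c), we use the standard argument of [2], [3]. By (2) and Fano's inequality,
$$nR_1\le I(V_0;V_1|V_2,F)+o(n).$$
Follow this quantity through the protocol, with primes denoting the data available so far. It starts at zero, and a message from either receiver does not increase it. After channel use $i$, it equals
$$I(V_0;V_1'|V_2',F',Y_{2,i})+I(V_0;Y_{1,i}|V_1',V_2',F',Y_{2,i}).$$
The first term is at most $I(V_0,Y_{2,i};V_1'|V_2',F')$. This equals the previous value, because $Y_{2,i}\to(V_0,F')\to(V_1',V_2')$ is a Markov chain. The second term is at most $I(T_i;Y_{1,i}|Y_{2,i})$. Summing over $i$ and using concavity gives (8c) for the same limit $p$. ∎

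### D. Proof of Theorem 4

In case 2, put $A=T$. In both cases, $A$ is a function of $T$ and $T\to A\to Y$ is a Markov chain. For every admissible $U$,
$$I(U;Y)-I(U;S)\le I(U;Y|S)\le I(X;Y|S),$$
and $U=A$ attains equality in both cases. Thus $\rho(p)=I(X;Y|S)$.

There is a map $\alpha$ such that $\alpha(\mathbf Y(b))=\mathbf A(b)$ whenever the decoder of Lemma 2 succeeds. In case 1, $\alpha$ acts symbol by symbol. In case 2, it reads the state from the output, decodes the message and applies the deterministic encoder.

*Encoding:* Modify the schemes of Sections IV.A and IV.C by drawing $\phi_b$ as a random map on sequences $\mathbf a$, and by sending $\Phi_b=\phi_b(\mathbf A(b))$. The transmitter computes this index without feedback. The receivers' messages depend only on their own outputs, so all of them can be postponed to one round after block $L$.

*Decoding:* Every decoding step that used $\phi_b$ now admits only candidates $\mathbf y$ for which $(\alpha(\mathbf y),\mathbf y)$ is typical. It tests whether $\phi_b(\alpha(\mathbf y))=\Phi_b$.

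*Analysis of the Probability of Error:* A wrong candidate with $\alpha(\mathbf y)\ne\mathbf A(b)$ passes the tests with the same probability as before.

A wrong candidate with $\alpha(\mathbf y)=\mathbf A(b)$ is typical with $\mathbf A(b)$. Among those consistent with $\mathbf Z(b)$, at most $2^{NH(Y_B|Y_{B^c},A,Z)+o(N)}$ differ from $\mathbf Y(b)$ exactly on $B$. The Markov chain gives
$$H(Y_B|Y_{B^c},A,Z)=H(Y_B|Y_{B^c},T,Z).$$
By (5), the $\psi$-indices alone reject all these candidates with probability tending to one.

*Analysis of Secrecy:* Block $b+1$ still depends on the earlier blocks only through $\Phi_b$, so the entropy bounds are unchanged. One round therefore attains the fraction $1-1/L$ for every number $L$ of blocks. Letting $L\to\infty$ and using the converses of Theorems 2 and 3 completes the proof. ∎

### E. Proof of Theorem 5

*Achievability:* Use $L$ blocks of length $N$. After each block, receiver 2 publishes its erasure pattern. With probability tending to one, each block leaves at least $N-o(N)$ state bits unerased. For $b<L$, the transmitter forwards $N-o(N)$ of the unerased bits of block $b$ to receiver 1 during block $b+1$.

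During block 1, the transmitter sends the first $\lfloor N/k\rfloor$ state symbols of block $L$. With probability tending to one, at least $N/k-o(N)$ of these bits also reach receiver 2.

All three users then know $(L-1+1/k)N-o(N)$ distinct state bits. These bits are uniform and independent of the erasure patterns, which gives the stated rate.

*Converse:* We repeatedly use the following consequence of the chain rule.

(∗) $I(W;W'|E)$ does not increase when a function of $(W,E)$, or a function of $(W',E)$, is added to $E$.

By (1) and Fano's inequality, $nR_0\le I(V_1;V_2|F)+o(n)$. Follow the quantity $I(\Omega_1,X^i;V_2\mid\text{feedback so far})$ through the protocol, with $V_2$ always the complete view of receiver 2. It starts at zero. By (∗), feedback does not increase it, and each new input adds at most one bit. In particular, $C\le1$. The achievability part with $L\to\infty$ then gives $C=1$.

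Now fix $L$ and put $t_0=0$. Some interval $(t_{l-1},t_l]$ has length $\ell\ge n/L$. Let $t=t_{l-1}$, let $F'$ be the first $l-1$ rounds, and set
$$W_1=(\Omega_1,X^{t+\ell}),\qquad W_2=(\Omega_2,Y_2^t),\qquad W=(W_1,W_2),\qquad J=I(W_1;W_2|F').$$
The list $F'$ is a function of $W$. Applying the preceding argument from time $t+\ell$ onward gives
$$I(V_1;V_2|F)\le I(W_1;V_2|F')+n-t-\ell\le J+I(W;Y_{2,t+1}^n)+n-t-\ell. \tag{17}$$

No round is held inside the interval, so $X^{t+\ell}$ is a function of $(V_0,F')$. The erasure pattern after time $t$ is therefore independent of $(W,S^n)$. Since the pairs $(S_i,Y_{2,i})$ are i.i.d.,
$$
\begin{aligned}
I(W;Y_{2,t+1}^n)&=\frac1k\sum_{i>t}I(W,Y_{2,t+1}^{i-1};S_i)\\
&\le\frac1k\sum_{i>t}I(W,S_{t+1}^{i-1};S_i)=\frac1k\,I(W;S_{t+1}^n).
\end{aligned} \tag{18}
$$

The variables $\Omega_1$, $W_2$ and $S_{t+1}^n$ are mutually independent, and (∗) gives $J\le I(W_1;W_2)$. Hence
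$$I(W;S_{t+1}^n)\le H(X^{t+\ell}|\Omega_1,W_2)\le t+\ell-I(W_1;W_2)\le t+\ell-J. \tag{19}$$

Each message of receiver 1 is a function of $(V_0,\Omega_1)$ and the earlier feedback. Using (∗) once more,
$$J\le I(V_0,\Omega_1;W_2|F')\le I(V_0,\Omega_1;W_2)=I(S^t;Y_2^t)=t. \tag{20}$$

Combining (17)–(20),
$$I(V_1;V_2|F)\le\Big(1-\frac1k\Big)t+\frac{t+\ell}{k}+n-t-\ell=n-\Big(1-\frac1k\Big)\ell.$$
Since $\ell\ge n/L$, we conclude that $C_L\le1-(1-1/k)/L$. ∎
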